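\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,xspace}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\probe}{\textsc{Probe}\xspace}
\newcommand{\echo}{\textsc{Echo}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{How Much Curvature Can Byzantine Workers Hide?\\ An Exact Threshold for Anonymous Aggregation under Diffuse Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can a gradient aggregation rule leave a saddle point quickly when $f<n/2$ of its $n$ workers are Byzantine? We answer this question for anonymous protocols, in which workers use a fresh sample at each step and the server sees the replies without their senders. The dimension $d$ grows while the other parameters are fixed. The noise is diffuse, meaning of size $O(1/\sqrt d)$ in every direction, and its norm on Hessian-vector products is about $\sigma$ at most. The answer is an exact threshold on the negative curvature:
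\[
\lambda^*=\sigma\sqrt{\frac{f(n-1)}{n(n-f)}}.
\]
On rank-one matrix factorization with Gaussian noise and curvature below $\lambda^*$, data poisoning forces every anonymous protocol to take $\Omega(\sqrt d)$ steps, while $O(\log d)$ steps suffice without an attack. One Byzantine worker is enough to create this gap. Conversely, for every cost with bounded initial gap and bounded Lipschitz Hessian, a protocol that uses gradients and Hessian-vector products escapes all saddle points of curvature above $\lambda^*+\varepsilon$ in $O(\log d)$ steps, each of cost $O(d)$. For the factorization problem, the exponent $1/2$ is tight as the curvature approaches $\lambda^*$ from below.
\end{abstract}

\section{Introduction}

Large models are trained by many workers, whose stochastic gradients a server combines through a \emph{gradient aggregation rule} (GAR). Averaging makes full use of the workers, but one faulty worker controls its output. Krum~\cite{krum}, Bulyan~\cite{bulyan} and their successors keep the output close to the correct gradients when $f$ of the $n$ workers are Byzantine.

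El-Mhamdi, Guerraoui and Rouault~\cite{source} asked whether such a rule can also be fast. They separated \emph{weak} resilience, which is convergence to some stationary point, from \emph{strong} resilience, whose purpose is to avoid the bad stationary points of a high-dimensional non-convex cost. They formalized the latter as an $O(1/\sqrt d)$ bound on the attacker's leeway in each coordinate, and measured speed against averaging in runs without an attack. They closed by asking for the best ratio of noise to gradient that a rule can tolerate.

Two points remain open in this account. (1) A bound on the leeway does not say which stationary point is reached. (2) The speed without an attack does not say how long an attack can delay progress. Both arise at the simplest bad stationary point, a strict saddle. There the gradient vanishes, and the signal to compare with the noise is the \emph{curvature}.

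Later work does not settle these points. Robustness coefficients~\cite{nnm,multikrum} bound the Euclidean error of one aggregation. From gradients with error $\Delta$, Yin et al.~\cite{yin} reach points whose negative curvature is $\tilde O(\Delta^{2/5}d^{1/5})$. Allen-Zhu et al.~\cite{safeguard} track the identities of the workers and find approximate local minima in $\tilde O((f^2/n^2+1/n)\,d/\varepsilon^4)$ steps. Li et al.~\cite{li} obtain dimension-free accuracy by robustly estimating whole Hessians from about $d^2$ samples. Each of these three guarantees pays a power of $d$. On the negative side, Karimireddy et al.~\cite{history} show that permutation-invariant algorithms can fail even on convex costs. Their obstacle is that the gradient cannot be estimated accurately, and it disappears when the noise is spread over many directions (Lemma~\ref{lem:probe}).

We determine when a power of $d$ must be paid. We consider \emph{anonymous} protocols, which include every permutation-invariant GAR applied to fresh gradients, followed by any optimizer with any amount of server memory. The noise is \emph{diffuse}: it has size $O(1/\sqrt d)$ in each direction, which is the scale of the leeway in~\cite{source}. Let $\sigma$ be the norm of the noise on Hessian-vector products, and let
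\begin{equation}\label{eq:eta}
\eta=\eta(n,f)=\sqrt{\frac{f(n-1)}{n(n-f)}}.
\end{equation}
We prove three results, as $d\to\infty$ with the other parameters fixed.

(a) On rank-one matrix factorization with Gaussian noise and curvature $\lambda<\eta\sigma$, every anonymous protocol needs $\Omega(\sqrt d)$ steps. The correct workers alone would need $O(\log d)$. The slowdown under attack, in the sense of the ratio of these two numbers, therefore tends to zero. For $f=1$ the condition reads $\lambda<\sigma/\sqrt n$.

(b) On every smooth cost with diffuse noise (Definition~\ref{def:class}), a protocol with access to gradients and Hessian-vector products finds an $\varepsilon$-stationary point whose negative curvature is at most $\eta\sigma+\varepsilon$. It takes $O(\log d)$ steps under any attack. So the constant~\eqref{eq:eta} is exact for every $n$ and every $1\le f<n/2$.

(c) On the problem in (a), $d^{1/2+\varepsilon}$ steps suffice when $\lambda$ is close enough to $\eta\sigma$. The exponent of $d$ in the optimal number of steps thus jumps from $0$ to exactly $1/2$ at the threshold.

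The mechanism is as follows. To hide a direction of negative curvature, the Byzantine workers must cancel it in the mean of the replies. To do so they must disagree with the correct workers along that direction. The server cannot detect this disagreement, but it can use random combinations of the differences between replies as its next queries. This multiplies the mean squared overlap with the hidden direction by $(\lambda/\eta\sigma)^2$. Our lower bound shows that, for $o(\sqrt d)$ steps, no other use of the replies helps when this factor is below one.

Several ingredients come from earlier work. The hard instance is a streaming version of the deformed Wigner model, for which Simchowitz et al.~\cite{ser} proved a logarithmic query lower bound without faults. Cancelling a mean is a known attack~\cite{xie}, and hiding a direction by matching moments underlies computational lower bounds in robust statistics~\cite{dks,chkrt}. Our lower bound places no limit on computation. Bounding a shift of the mean by the empirical variance is the principle of spectral filtering~\cite{filter}. Our covariance update is the classical outer bound on a sum of ellipsoids~\cite{schweppe}, and the reduction from local minima to a search for negative curvature is standard~\cite{natasha}.

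\textbf{Paper organization.} Section~\ref{sec:back} gives the model and the algorithms. Sections~\ref{sec:lower}, \ref{sec:upper} and~\ref{sec:jump} prove (a), (b) and (c). Section~\ref{sec:end} discusses their scope.

\section{Background}\label{sec:back}

\subsection{Stochastic Gradients}

The goal is to minimize $Q(x)=\E_\xi F(x;\xi)$ over $\mathbb R^d$, starting from $x=0$. In each \emph{step}, the server broadcasts a query. Each correct worker draws a fresh independent sample $\xi$ and returns the gradient $\nabla F(x;\xi)$ or the Hessian-vector product $\nabla^2F(x;\xi)u$, as requested. Such a product costs a constant number of gradient evaluations~\cite{pearlmutter}. The \emph{noise} of a reply is its difference from $\nabla Q(x)$ or $\nabla^2Q(x)u$.

All asymptotic notation refers to $d\to\infty$. Constants may depend on every fixed parameter, but not on $d$ or on the attack. We write $O_P$ and $o_P$ for bounds in probability.

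\begin{definition}[Diffuse noise and smooth costs]\label{def:class}
A random vector $w\in\mathbb R^d$ is $(\sigma,K)$-diffuse if
\[
\E(\|w\|-\sigma)_+^2\le K/d,\qquad \E\ip{w}{z}^2\le K/d
\]
for every unit vector $z$. For $\sigma,K,L>0$, a problem belongs to the class $\mathcal P(\sigma,K,L)$ if the following conditions hold, where $\mathcal S=\{x:Q(x)\le Q(0)\}$.
\begin{enumerate}
\item $Q(0)-\inf Q\le L$.
\item Within distance $1$ of $\mathcal S$, the Hessian of $Q$ is $L$-Lipschitz and has operator norm at most $L$.
\item On $\mathcal S$, the noise of gradients is $(L,K)$-diffuse, and the noise of Hessian-vector products along unit vectors is $(\sigma,K)$-diffuse.
\end{enumerate}
\end{definition}

Here $\sigma$ measures the whole noise vector, whereas in~\cite{source} it measures one coordinate.

\paragraph{Rank-one factorization} Let $v$ be an unknown unit vector, and let $\lambda,\sigma>0$ be known. A sample is $M=\lambda vv^\top+\sigma W$. The matrix $W$ is symmetric, with independent centered Gaussian entries of variance $1/d$ above the diagonal and $2/d$ on it. Let
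\begin{align*}
F(x;M)&=\tfrac\lambda4(\|x\|^4+1)-\tfrac12x^\top Mx,\\
Q(x)&=\tfrac\lambda4\|xx^\top-vv^\top\|_F^2 .
\end{align*}
The only stationary points are the minima $\pm v$, of cost $0$, and the saddle point $0$, of cost $\lambda/4$ and Hessian $-\lambda vv^\top$. We have
\begin{align*}
\nabla F(x;M)&=\lambda\|x\|^2x-Mx,\\
\nabla^2F(x;M)u&=\lambda(\|x\|^2u+2\ip xu x)-Mu.
\end{align*}
Both kinds of query therefore amount to asking for $Mx$ at a unit vector $x$, and gradients alone can simulate any protocol.

For a unit $x$ we have $Wx\sim\mathcal N(0,(I+xx^\top)/d)$, and
\[
\E(\|Wx\|-1)^2\le\E(\|Wx\|^2-1)^2=(2d+7)/d^2.
\]
Also, $\mathcal S$ lies in the ball of radius $\sqrt2$. Hence the problem is in $\mathcal P(\sigma,K,L)$ for some $K,L$ that depend only on $\lambda$ and $\sigma$.

\subsection{Algorithms}

Algorithm~\ref{algo} has two components. \probe repeats one query $R$ times and discards pairs of replies that are inconsistent with both being correct. It returns an estimate $\hat z$ together with a matrix $C$ that records the disagreement among the remaining replies. \echo is a power iteration on a population of $p$ vectors, which adds this disagreement back as noise.

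\begin{algorithm}[t]
\caption{The aggregation rule and the curvature search.}\label{algo}
\small
\begin{algorithmic}[1]
\Function{Probe}{query, $\sigma$, $R$}
\State $\zeta\gets d^{-1/4}$, \ $D\gets(2(\sigma+\zeta)^2+2\zeta)^{1/2}$
\For{$t=1,\dots,R$}
\State broadcast the query; $S_t\gets$ the $n$ replies
\State $\Pi_t\gets$ orthogonal projector onto the span of all replies of steps $1,\dots,t-1$
\While{some $y,y'\in S_t$ have $\|y-y'\|>D$ or $\|\Pi_t(y-y')\|>2\zeta$}
\State remove $y$ and $y'$ from $S_t$
\EndWhile
\State $\bar y_t\gets$ mean of $S_t$
\State $C_t\gets\frac1{|S_t|-1}\sum_{y\in S_t}(y-\bar y_t)(y-\bar y_t)^\top$
\EndFor
\State \Return $\hat z=\frac1R\sum_t\bar y_t$ and $C=\frac1R\sum_tC_t$
\EndFunction
\Statex
\Function{Echo}{$x$; $\varepsilon,\gamma,p,R,k_*$}
\State $\Sigma_0\gets uu^\top$ for a uniformly random unit vector $u$
\For{$k=0,\dots,k_*-1$}
\For{$j=1,\dots,p$}
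\State draw $u_j\sim\mathcal N(0,\Sigma_k)$; \ $\hat u_j\gets u_j/\|u_j\|$
\State $(\hat z_j,C^{(j)})\gets\probe(\nabla^2F(x;\cdot)\hat u_j,\sigma,R)$
\State $q_j\gets\hat u_j-\gamma\hat z_j$
\EndFor
\State \textbf{if} some $\ip{\hat u_j}{\hat z_j}\le-\varepsilon/2$ \textbf{then return} $\hat u_j$
\State $\Sigma_{k+1}\gets\frac1p\sum_j\|u_j\|^2\big(q_jq_j^\top+\frac{\gamma\eta}\sigma C^{(j)}\big)$
\EndFor
\State \Return nothing
\EndFunction
\end{algorithmic}
\end{algorithm}

Pairs are examined in lexicographic order. We set $C_t=0$ if $|S_t|\le1$ and $\bar y_t=0$ if $S_t$ is empty, and we give the zero vector an arbitrary fixed direction. Every matrix is stored as a sum of a constant number of outer products, so a step costs the server $O(d)$ arithmetic operations.

\subsection{Byzantine Resilience}

In each step, at most $f<n/2$ replies are Byzantine. They may depend on the problem, on the whole past and on the correct replies of that step. They cannot depend on future samples or on future coin tosses of the server.

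\begin{definition}[Anonymous protocol]
A protocol is anonymous if each query, and the output, is a function of the server's random seed and of the multisets of replies received in the previous steps.
\end{definition}

SGD with averaging, Krum, multi-Bulyan, the median or a spectral filter is anonymous, provided ties are broken symmetrically. The definition also allows server-side momentum, injected noise, restarts and unlimited computation.

\begin{definition}[Approximate local minimum]
A point $x$ is an $(\varepsilon,c)$-minimum if $\|\nabla Q(x)\|\le\varepsilon$ and $\nabla^2Q(x)\succeq-cI$.
\end{definition}

The first condition is a finite-time form of weak resilience. The second excludes saddle points whose negative curvature exceeds $c$. We look for the smallest $c$ that can be guaranteed quickly.

\section{Anonymous Protocols: Slowdown below the Threshold}\label{sec:lower}

Let $1\le f<n/2$. The attack is data poisoning. A fixed set of $f$ workers runs the correct code on samples
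\begin{equation}\label{eq:attack}
M=-\frac{n-f}f\,\lambda vv^\top+\sigma W .
\end{equation}

\begin{theorem}[Slowdown of every anonymous protocol]\label{thm:lower}
\textbf{(i)} Consider rank-one factorization with $\lambda<\eta\sigma$ and $v$ uniform on the sphere. Under attack~\eqref{eq:attack}, the output $\hat x$ of any anonymous protocol with $T=o(\sqrt d)$ steps satisfies
\[
|\ip v{\hat x}|\le O_P(d^{-1/2})\|\hat x\|,\qquad Q(\hat x)\ge Q(0)-o_P(1).
\]
\textbf{(ii)} For every $0\le c<\eta\sigma$, there are $\varepsilon,K,L>0$ such that any anonymous protocol that finds an $(\varepsilon,c)$-minimum with a fixed positive probability, on all of $\mathcal P(\sigma,K,L)$ and under every attack, takes $\Omega(\sqrt d)$ steps.
\end{theorem}

\begin{proof}
\textbf{Proof of (i).} We build an ideal experiment in which the replies are pure noise and $v$ is drawn afterwards. Lemma~\ref{lem:ideal} shows that the protocol fails in that experiment. Lemma~\ref{lem:tv} shows that the experiment is close to the real one.

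\emph{Normalization.} The law of a multiset of replies does not depend on which $f$ workers are poisoned. We may therefore redraw this set uniformly and independently at each step, and then show the server the ordered replies. Number the replies $a=1,\dots,N=nT$ in chronological order, and let $x_a$ be the unit query that reply $a$ answers.

Put $b_a=1$ for a correct reply and $b_a=-(n-f)/f$ for a poisoned one. The $n$ multipliers of a step are exchangeable, sum to zero and have variance $(n-f)/f$. They are thus centered, with covariance matrix
\begin{equation}\label{eq:cov}
\eta^{-2}\big(I-\tfrac1n\mathbf 1\mathbf 1^\top\big)\preceq\eta^{-2}I .
\end{equation}
Let $\mu=\lambda/\sigma$ and $\rho=\mu^2/\eta^2<1$. We give the server
\[
y_a=\xi_a+\mu b_a\sqrt d\,\ip v{x_a}v,\qquad \xi_a\sim\mathcal N(0,I).
\]
By adding an independent standard Gaussian multiple of $x_a$, it obtains a vector distributed as $(\sqrt d/\sigma)Mx_a$. So it suffices to treat these replies. Let $\omega$ be all the randomness of the server. Write $v=g/\|g\|$ with $g\sim\mathcal N(0,I)$, and set
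\[
m_a=\mu b_a\ip{x_a}g,\qquad\theta=d/\|g\|^2 .
\]
The mean of $y_a$ given $g$, $b$, $\omega$ and the past is then $\theta m_ag/\sqrt d$, and its squared norm is $\theta m_a^2$.

\emph{Three laws.} Let $P$ be the real law of $(\omega,b,g,y)$. Let $P_0$ be the law in which $\omega,b,g$ are as before, and the $y_a$ are standard Gaussian vectors independent of them and of each other. The queries are always the same functions of $(\omega,y)$. Multiplying the conditional Gaussian densities gives
\[
\frac{dP}{dP_0}=e^{\theta\ell},\qquad
\ell=\sum_a\Big(m_a\frac{\ip{y_a}g}{\sqrt d}-\frac{m_a^2}2\Big).
\]
Let $V_a$ be the span of $y_1,\dots,y_{a-1}$ and of all queries up to and including the step of $a$. Its dimension is at most $2N$. Let $e_a$ be the normalized projection of $y_a$ onto $V_a^\perp$. The $e_a$ are orthonormal, and $\ip{x_a}{e_{a'}}=0$ unless $a'$ belongs to a strictly earlier step than $a$. Hence the matrix $\Gamma=\mu\sum_ab_ae_ax_a^\top$ is nilpotent.

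The ideal law $\tilde P$ draws $(\omega,b,y)$ as $P_0$ does, draws an independent $g_0\sim\mathcal N(0,I)$, and sets $g=(I-\Gamma)^{-1}g_0$. Equivalently,
\begin{equation}\label{eq:ideal}
g=g_0+\sum_am_ae_a .
\end{equation}
Since $\det(I-\Gamma)=1$, a change of variables gives
\[
\frac{d\tilde P}{dP_0}=e^{\tilde\ell},\qquad
\tilde\ell=\sum_a\Big(m_a\ip{e_a}g-\frac{m_a^2}2\Big).
\]

\begin{lemma}\label{lem:ideal}
Under $\tilde P$, conditionally on $(\omega,y)$, every unit vector $z$ and every index $a$ satisfy
\[
\E\ip zg^2\le\frac1{1-\rho},\qquad \E m_a^2\le\frac\rho{1-\rho}.
\]
\end{lemma}

\begin{proof}
The conditioning fixes all $x_a$ and $e_a$, and does not change the law of $(b,g_0)$. Let $t(a)$ be the step of $a$, and let $g_t=g_0+\sum_{t(a)\le t}m_ae_a$. For $t(a)=t$ we have $m_a=\mu b_a\ip{x_a}{g_{t-1}}$. The multipliers of step $t$ are centered and independent of $g_0,\dots,g_{t-1}$. So $\ip z{g_t}$ is a martingale, and~\eqref{eq:cov} gives
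\[
\E\ip z{g_t}^2\le1+\rho\sum_{t(a)\le t}\ip z{e_a}^2\,\E\ip{x_a}{g_{t(a)-1}}^2 .
\]
As $\sum_a\ip z{e_a}^2\le1$, induction on $t$ bounds the right side by $1+\rho/(1-\rho)=1/(1-\rho)$, for all unit $z$. The bound on $m_a$ follows from $\E b_a^2\le\eta^{-2}$.
\end{proof}

\begin{lemma}\label{lem:tv}
If $N=o(\sqrt d)$, the total variation distance between $P$ and $\tilde P$ tends to zero.
\end{lemma}

\begin{proof}
We work under $\tilde P$. The distance equals $\E(1-e^{\theta\ell-\tilde\ell})_+$, so it is enough to prove $\theta\ell-\tilde\ell=o_P(1)$.

Let $\Pi$ project onto the span of all queries and replies. It is independent of $g_0$, so $\|\Pi g_0\|^2=O_P(N)$. Lemma~\ref{lem:ideal} gives $\|m\|^2=O_P(N)$. By~\eqref{eq:ideal},
\[
\tilde\ell=\sum_am_a\ip{e_a}{g_0}+\tfrac12\|m\|^2=O_P(N),
\]
and $\|g\|^2=\|g_0\|^2+2\tilde\ell=d+O_P(\sqrt d)$. Thus $\theta=1+O_P(d^{-1/2})$ and $(\theta-1)\tilde\ell=o_P(1)$. It remains to prove $\ell-\tilde\ell=o_P(1)$.

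Let $\Pi_a$ project onto $V_a$, let $k=\dim V_a$, and put
\[
\Delta_a=\frac{y_a}{\sqrt d}-e_a=\frac{\Pi_ay_a}{\sqrt d}+(r_a-1)e_a,
\]
where $r_a=\|(I-\Pi_a)y_a\|/\sqrt d$. Let $g_{<a}=g_0+\sum_{a'<a}m_{a'}e_{a'}$. The vector $\Delta_a$ is orthogonal to $e_{a'}$ for $a'>a$, so
\begin{equation}\label{eq:split}
\ell-\tilde\ell=\sum_am_a\ip{\Delta_a}{g_{<a}}+\sum_am_a^2(r_a-1).
\end{equation}
Condition on $(\omega,b,g_0,y_1,\dots,y_{a-1})$. This fixes $V_a$, $m_a$ and $g_{<a}$, while $y_a$ remains standard Gaussian. The variables $\Pi_ay_a$, $r_a$ and $e_a$ are then independent, and $e_a$ is uniform on the unit sphere of $V_a^\perp$. For large $d$ we have $k^2\le d$, and
\[
\E(r_a-1)^2\le\E(r_a^2-1)^2=\frac{k^2+2(d-k)}{d^2}\le\frac3d .
\]
The second sum in~\eqref{eq:split} therefore has expected absolute value $O(N/\sqrt d)=o(1)$.

Under the same conditioning, $\ip{\Delta_a}{g_{<a}}$ is centered, with variance at most
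\[
\frac{\|\Pi_ag_{<a}\|^2}d+\frac{3\|g_0\|^2}{d(d-k)} .
\]
Since $\|\Pi_ag_{<a}\|\le\|\Pi g_0\|+\|m\|$, this is $O_P(N/d)$ uniformly in $a$. The first sum in~\eqref{eq:split} is thus a martingale whose conditional variances add up to $O_P(N^2/d)=o_P(1)$. Stop it just before this total exceeds an arbitrarily small constant. Chebyshev's inequality then shows that it is $o_P(1)$.
\end{proof}

Let $h=\ip v{\hat x}/\|\hat x\|$, with $h=0$ if $\hat x=0$. The output is a function of $(\omega,y)$, so Lemma~\ref{lem:ideal} and $\|g\|^2=d+O_P(\sqrt d)$ give $h=O_P(d^{-1/2})$ under $\tilde P$. By Lemma~\ref{lem:tv}, the same holds under $P$. Finally,
\[
Q(\hat x)=\tfrac\lambda4(\|\hat x\|^4-2h^2\|\hat x\|^2+1)\ge\tfrac\lambda4(1-h^4).
\]

\textbf{Proof of (ii).} Choose $c<\lambda<\eta\sigma$. We have
\begin{align*}
v^\top\nabla^2Q(\hat x)v&=\lambda\big((1+2h^2)\|\hat x\|^2-1\big),\\
\|\nabla Q(\hat x)\|&\ge\lambda\|\hat x\|(\|\hat x\|^2-|h|).
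\end{align*}
If $h=o(1)$ and $\nabla^2Q(\hat x)\succeq-cI$, the gradient has norm at least $\lambda(1-c/\lambda)^{3/2}-o(1)$. Take $\varepsilon$ to be half of this constant. If $T/\sqrt d\to0$ along a sequence of dimensions, then by (i) the success probability, averaged over $v$, tends to zero along it.
\end{proof}

\section{\echo: Resilience and Speed above the Threshold}\label{sec:upper}

Let $0\le f<n/2$. From now on the attack is arbitrary, and the Byzantine set may change at every step.

\begin{theorem}[Resilience and speed of \echo]\label{thm:upper}
Fix $\sigma,K,L,\varepsilon,\beta>0$.
\textbf{(i)} There is an anonymous protocol, using gradients and Hessian-vector products, that finds an $(\varepsilon,\eta\sigma+\varepsilon)$-minimum of every problem in $\mathcal P(\sigma,K,L)$ with probability at least $1-\beta-o(1)$. It takes $O(\log d)$ steps, each costing the server $O(d)$.
\textbf{(ii)} On rank-one factorization with $\lambda>\eta\sigma$, an anonymous protocol that uses only gradients reaches $Q(\hat x)\le\varepsilon$, with the same probability and cost bounds.
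\end{theorem}

For $f=0$ we have $\eta=0$, so (ii) gives $O(\log d)$ steps for every $\lambda>0$. This is the attack-free baseline for Theorem~\ref{thm:lower}.

\begin{proof}
\textbf{Proof of (i).} Lemma~\ref{lem:probe} shows that $C$ bounds the attacker's leeway in all directions at once. Lemma~\ref{lem:echo} uses this bound to find negative curvature.

\begin{lemma}\label{lem:probe}
Fix $R$. Suppose that correct replies to a query have the form $z+w_a$, with independent $(\sigma,K)$-diffuse noises. Let $a$ range over all $nR$ replies that the workers would send if they were correct. On an event of probability $1-O(d^{-1/2})$, the output of \probe satisfies:
\begin{enumerate}
\item[(a)] $\|\hat z-z\|\le4\sigma R^{-1/4}$;
\item[(b)] $\tr C\le\sigma^2+o(1)$ and $\|C\|_F^2\le\sigma^4/R+o(1)$;
\item[(c)] for every unit vector $v$,
\[
|\ip v{\hat z-z}|\le\eta\sqrt{v^\top Cv}+\nu,\quad\nu=\max_a|\ip v{w_a}|.
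\]
\end{enumerate}
For each fixed unit $v$, we also have $\E\nu^2\le nRK/d$.
\end{lemma}

\begin{proof}
Call the probe \emph{good} if, for all $a\ne a'$,
\[
\|w_a\|\le\sigma+\zeta,\quad|\ip{w_a}{w_{a'}}|\le\zeta,\quad\|\Pi_{t(a)}w_a\|\le\zeta .
\]
The projector $\Pi_{t(a)}$ has rank at most $nR$ and is determined before $w_a$ is drawn. So $(\|w_a\|-\sigma)_+$, $\ip{w_a}{w_{a'}}$ and $\|\Pi_{t(a)}w_a\|$ all have second moment $O(1/d)$. By Markov's inequality, the probe is good with probability $1-O(d^{-1/2})$. Assume that it is good.

Two correct replies are never removed together. Suppose that $r$ pairs are removed in step $t$, leaving $n_c$ correct and $n_b$ Byzantine replies. Then
\begin{equation}\label{eq:count}
n_b\le f-r,\qquad n_c\ge n-f-r\ge1 .
\end{equation}

(a) Let $\delta_t=\bar y_t-z$. Comparing each survivor with a correct survivor gives $\|\delta_t\|\le D+\sigma+\zeta\le3\sigma$ for large $d$, and $\|\Pi_t\delta_t\|\le3\zeta$. For $t\ge2$, average one correct reply from each earlier step. The result lies in the range of $\Pi_t$, and the noises are almost orthogonal, so
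\[
\|(I-\Pi_t)z\|\le\sigma/\sqrt{t-1}+o(1).
\]
For $s<t$ we have $(I-\Pi_t)\delta_s=-(I-\Pi_t)z$. Hence $|\ip{\delta_s}{\delta_t}|\le3\sigma^2/\sqrt{t-1}+o(1)$, and
\[
\Big\|\sum_t\delta_t\Big\|^2\le9\sigma^2R+4\sigma^2R^{3/2}+o(1)\le16\sigma^2R^{3/2}.
\]

(b) The trace of $C_t$ is half the mean squared distance between two distinct survivors. So $\tr C_t\le D^2/2=\sigma^2+o(1)$, and likewise $\tr(\Pi_tC_t\Pi_t)\le2\zeta^2$. For $s<t$ we have $C_s=\Pi_tC_s\Pi_t$, so $\tr(C_sC_t)=o(1)$. Both bounds follow.

(c) Let $\bar y_t^c$ be the mean of the correct survivors, and let $\tau=\ip v{\bar y_t^c-\bar y_t}$. If $n_b=0$, then $\tau=0$. Otherwise, the mean of the Byzantine survivors differs from $\bar y_t$ by $-n_c\tau/n_b$ along $v$. Jensen's inequality in each of the two groups gives
\[
v^\top C_tv\ge\frac{n_c+n_c^2/n_b}{|S_t|-1}\,\tau^2=\frac{n_c}{n_b}\cdot\frac{|S_t|}{|S_t|-1}\,\tau^2 .
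\]
By~\eqref{eq:count} and $f<n/2$, the first factor is at least $(n-f)/f$. The second is at least $n/(n-1)$. Thus $|\tau|\le\eta\sqrt{v^\top C_tv}$. Also $|\ip v{\bar y_t^c-z}|\le\nu$. Average over $t$ and use the concavity of the square root.

The last claim follows from $\nu^2\le\sum_a\ip v{w_a}^2$.
\end{proof}

\begin{lemma}\label{lem:echo}
Let $x\in\mathcal S$ and $H=\nabla^2Q(x)$. There are constants $\gamma,p,R,\pi_0>0$ and a value $k_*=O(\log d)$, independent of $x$ and of the problem in $\mathcal P(\sigma,K,L)$, with the following properties.
\begin{enumerate}
\item[(a)] With probability $1-o(1)$, any vector $u$ that \echo returns satisfies $u^\top Hu\le-\varepsilon/4$.
\item[(b)] If $\lambda_{\min}(H)\le-\eta\sigma-\varepsilon$, then \echo returns a vector with probability at least $\pi_0-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $R$ with $4\sigma R^{-1/4}\le\varepsilon/4$. All $O(\log d)$ probes are good with probability $1-o(1)$, and Lemma~\ref{lem:probe}(a) gives (a).

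For (b), put $\lambda_0=\eta\sigma+\varepsilon$, and let $v$ be a unit vector with $Hv=-\lambda v$ and $\lambda\ge\lambda_0$. We show that $E_k=v^\top\Sigma_kv$ grows faster than $\tr\Sigma_k$ for as long as \echo does not return. Define
\begin{align*}
A&=1+\gamma(\eta\sigma+\varepsilon)+\gamma^2(L+\varepsilon)^2,\\
B&=\frac{(1+\gamma\lambda_0)^2}{1+\gamma\eta\sigma}=1+\gamma(\eta\sigma+2\varepsilon)+O(\gamma^2).
\end{align*}
Fix $\gamma>0$ so small that $B>A$, and fix $B'\in(A,B)$. Let $\mathcal A_k$ be the event that, in the iterations before $k$, all probes are good and no vector is returned. We condition on $\Sigma_0$.

\emph{The trace.} On $\mathcal A_{k+1}$, each probe of iteration $k$ has
\[
\|q_j\|^2\le1+\gamma\varepsilon+\gamma^2(L+\varepsilon/4)^2 .
\]
With Lemma~\ref{lem:probe}(b), this gives $\tr\Sigma_{k+1}\le\frac Ap\sum_j\|u_j\|^2$ for large $d$. By induction,
\begin{equation}\label{eq:trace}
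\E[\mathbf 1_{\mathcal A_k}\tr\Sigma_k]\le A^k .
\end{equation}

\emph{The hidden direction.} We have $\ip v{\hat u_j-\gamma H\hat u_j}=(1+\gamma\lambda)\ip v{\hat u_j}$. Let $\nu_j$ be the value of $\nu$ in probe $j$. On $\mathcal A_{k+1}$, Lemma~\ref{lem:probe}(c) and the Cauchy--Schwarz inequality give
\begin{align*}
&(1+\gamma\lambda_0)|\ip v{\hat u_j}|\\
&\le|\ip v{q_j}|+\gamma\eta\sqrt{v^\top C^{(j)}v}+\gamma\nu_j\\
&\le\sqrt{1+\gamma\eta\sigma}\,\Big(\ip v{q_j}^2+\frac{\gamma\eta}\sigma v^\top C^{(j)}v\Big)^{1/2}+\gamma\nu_j .
\end{align*}
Multiply by $\|u_j\|$ and take the root mean square over $j$. The triangle inequality yields
\begin{equation}\label{eq:rec}
\sqrt{E_{k+1}}\ge\sqrt{B\chi_kE_k}-\gamma\bar\nu_k ,
\end{equation}
where
\[
\chi_k=\frac1{pE_k}\sum_j\ip v{u_j}^2,\qquad
\bar\nu_k^2=\frac{\mathbf 1_{\mathcal A_k}}p\sum_j\|u_j\|^2\nu_j^2 .
\]
Given the past, $p\chi_k$ is chi-squared with $p$ degrees of freedom. If $E_k=0$ or the run has ended, we let $\chi_k$ be a fresh variable with the same law. The $\chi_k$ are then independent and identically distributed, whatever the attack. Lemma~\ref{lem:probe} and~\eqref{eq:trace} give $\E\bar\nu_k^2\le nRKA^k/d$.

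Let $G_k=\prod_{i<k}\sqrt{B\chi_i}$. Iterating~\eqref{eq:rec}, we get on $\mathcal A_k$
\begin{equation}\label{eq:unroll}
\frac{\sqrt{E_k}}{G_k}\ge\sqrt{E_0}-\gamma\sum_{i<k}\frac{\bar\nu_i}{G_{i+1}} .
\end{equation}

\emph{Comparison.} Since $\E\log\chi_k\to0$ as $p\to\infty$, we can fix $p$ with $\E\log(B\chi_k)>\log B'$. There are then constants $c_1,c_2>0$, independent of $k_*$, such that each of the following events has probability at least $0.9$.
\begin{itemize}
\item $G_k\ge c_1B'^{k/2}$ for all $k$. This follows from the strong law of large numbers.
\item $\sum_{i<k_*}\bar\nu_iB'^{-(i+1)/2}\le c_2/\sqrt d$. This follows from Markov's inequality and $A<B'$.
\item $\mathbf 1_{\mathcal A_{k_*}}\tr\Sigma_{k_*}\le10A^{k_*}$. This follows from~\eqref{eq:trace}.
\end{itemize}
The initial vector satisfies $\sqrt{dE_0}\ge1+\gamma c_2/c_1$ with a probability that tends to a positive constant. Suppose that it does, that the three events hold, and that $\mathcal A_{k_*}$ holds. Then~\eqref{eq:unroll} gives
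\[
c_1^2B'^{k_*}/d\le E_{k_*}\le\tr\Sigma_{k_*}\le10A^{k_*}.
\]
This is impossible if $k_*>\log(10d/c_1^2)/\log(B'/A)$. With the smallest such $k_*$, the event $\mathcal A_{k_*}$ fails with probability bounded away from zero. Bad probes account for $o(1)$ of that probability, which proves (b).
\end{proof}

We now describe the protocol. Put $s=\min(1,\varepsilon/(4L))$, $\delta=\varepsilon s/96$ and $s'=\min(1,\delta/L)$. At the current point $x$, use \probe with noise level $L$ to obtain $\hat g$ with $\|\hat g-\nabla Q(x)\|\le\delta$.

If $\|\hat g\|>3\delta$, move to $x-s'\hat g/\|\hat g\|$. The cost decreases by at least $2\delta s'-Ls'^2/2\ge\delta s'$.

Otherwise $\|\nabla Q(x)\|\le4\delta\le\varepsilon$. Run \echo a constant number $J$ of times. If a run returns a vector $u$, move to $x+su$. The cost decreases by at least
\[
\varepsilon s^2/8-4\delta s-Ls^3/6\ge\varepsilon s^2/24 .
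\]
If no run returns a vector, output $x$.

When all probes are good, the iterates stay in $\mathcal S$ and the protocol visits at most a constant number $J'$ of points. We stop it after $J'$ points in any case. By Lemma~\ref{lem:echo}, the output fails to be an $(\varepsilon,\eta\sigma+\varepsilon)$-minimum with probability at most $J'(1-\pi_0)^J+o(1)$. Choose $J$ so that the first term is at most $\beta$.

\textbf{Proof of (ii).} Simulate the protocol of (i) with gradients, using an accuracy $\varepsilon'$. The quantities $Q$, $\|\nabla Q\|$ and $v^\top\nabla^2Q\,v$ are continuous functions of $(\ip vx,\|x\|)$ that do not depend on $d$. The gradient norm tends to infinity with $\|x\|$ and vanishes only at $0$ and $\pm v$. At $0$, the curvature along $v$ is $-\lambda<-\eta\sigma$. By compactness, for small enough $\varepsilon'$, every $(\varepsilon',\eta\sigma+\varepsilon')$-minimum has cost at most $\varepsilon$.
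\end{proof}

\section{The Size of the Jump}\label{sec:jump}

Just below the threshold, the overlap with $v$ shrinks on average, but it can grow by luck. Once the squared overlap is well above $d^{-1/2}$, the server can measure it. This is enough to match the exponent in Theorem~\ref{thm:lower}.

\begin{theorem}[Tightness of the exponent at the threshold]\label{thm:jump}
Fix $1\le f<n/2$ and $\sigma,\varepsilon>0$. There is $\delta>0$ with the following property. On rank-one factorization with $(1-\delta)\eta\sigma\le\lambda\le\eta\sigma$, an anonymous protocol that uses only gradients reaches $Q(\hat x)\le\varepsilon$ in $O(d^{1/2+\varepsilon})$ steps, with probability $1-o(1)$ under any attack.
\end{theorem}

\begin{proof}
Let $s=1+\varepsilon$, and let $\chi$ be chi-squared with one degree of freedom. Since $\E\chi^s>1$, we can fix $\Lambda>1$, and then $\delta\in(0,1/3)$ and $c>0$, such that
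\begin{equation}\label{eq:moment}
(1-3\delta)^s\big(\E\min(\chi,\Lambda)^s-\delta\Lambda^s\big)\ge1+c .
\end{equation}
For a unit vector $x$, write $X=\ip vx^2$.

\emph{One move.} Apply \probe to the query $Mx$, whose mean is $z=\lambda\ip vx v$. Draw $u\sim\mathcal N(0,\Sigma)$ with $\Sigma=C+R^{1/4}\hat z\hat z^\top$, and move to $x'=u/\|u\|$.

Suppose that $K_0/d\le X\le R^{-1/2}$, for a constant $K_0\ge1$, and that the probe is good. As $\lambda\le\sigma$, Lemma~\ref{lem:probe}(a) gives $\|\hat z\|\le5\sigma R^{-1/4}$. By Lemma~\ref{lem:probe}(b), for large $d$,
\[
\tr\Sigma\le\sigma^2(1+26R^{-1/4}),\qquad\|\Sigma\|_F\le27\sigma^2R^{-1/4}.
\]
Lemma~\ref{lem:probe}(c) and the Cauchy--Schwarz inequality give
\[
\lambda\sqrt X\le(\eta^2+R^{-1/4})^{1/2}(v^\top\Sigma v)^{1/2}+\nu .
\]
We have $\ip vu^2=\chi\,v^\top\Sigma v$ for a fresh copy of $\chi$, so
\[
X'\ge\chi\,\frac{(\lambda\sqrt X-\nu)_+^2}{(\eta^2+R^{-1/4})\|u\|^2}.
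\]
Given $\Sigma$, the variable $\|u\|^2$ has mean $\tr\Sigma$ and variance $2\|\Sigma\|_F^2$. Also $\E\nu^2\le nRKX/K_0$, and $\lambda^2\ge(1-2\delta)\eta^2\sigma^2$. Take $R$ large and then $K_0$ large. The inequalities of Chebyshev and Markov give $X'\ge(1-3\delta)\chi X$ outside an event of conditional probability at most $\delta$, which includes bad probes.

Let $Y=0$ on that event, and $Y=(1-3\delta)\min(\chi,\Lambda)$ otherwise. By~\eqref{eq:moment},
\begin{equation}\label{eq:move}
X'\ge YX,\quad0\le Y\le\Lambda,\quad\E[Y^s\mid\text{past}]\ge1+c .
\end{equation}

\emph{Reaching a measurable overlap.} Let $X_*=d^{-1/2}\log^2d$ and $G=dX_*$. An \emph{attempt} starts at a uniform unit vector and makes $k=O(\log d)$ moves, where $G^s(1+c)^{-k}\le1/4$. With probability bounded away from zero, it starts with $X_0\ge2K_0/d$. Condition on such a start.

Let $Z_j=Y_1\cdots Y_j$, and stop at the first $j$ with $X_j\ge X_*$, or $Z_j<1/2$, or $j=k$. Until then~\eqref{eq:move} applies, since $X_j\ge Z_jX_0$. Moreover, $Z_j\le G$ whenever $X_j<X_*$, and $Z_j\le\Lambda G$ at the stopping time. Optional stopping for the submartingale $Z_j^s(1+c)^{-j}$ gives
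\[
1\le(\Lambda G)^s\Pr[\text{some }X_j\ge X_*]+\tfrac12+\tfrac14 .
\]
So each attempt reaches $X_*$ with probability $\Omega(G^{-s})$, whatever happened before it. We make $\lceil G^s\log d\rceil$ attempts. They take $O(d^{1/2+\varepsilon})$ steps, and one of them reaches $X_*$ with probability $1-o(1)$.

\emph{Measuring and climbing.} At each visited vector $x$, spend one more step and record the median of the $n$ values $\ip x{Mx}/\lambda$. A correct value is Gaussian with mean $X$ and variance $2\sigma^2/(\lambda^2d)$. Correct values form a majority. So, with probability $1-o(1)$, every record is within $d^{-1/2}\log d=o(X_*)$ of the true $X$.

After the attempts, make $\lceil\log^2d\rceil$ further moves, each from the vector with the highest record so far. That vector has $X\ge(1-o(1))X_*$, so its record has relative error $o(1)$. By~\eqref{eq:move}, there is a constant $c'>0$ such that $Y\ge1+c'$ with conditional probability at least $c'$, as long as $X\le R^{-1/2}$. Each such move multiplies the highest record by at least $1+c'/2$, and $O(\log d)$ of them bring $X$ above $R^{-1/2}$. Hence, with probability $1-o(1)$, the final best vector has $X\ge R^{-1/2}/2$.

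At this vector, $z=\lambda\ip vxv$ has norm bounded away from zero. One last call to \probe, with a larger constant number of repetitions, estimates $z$ to any fixed relative accuracy. Output $\hat z/\|\hat z\|$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

\textbf{Accurate aggregation does not imply progress.} Under diffuse noise, Lemma~\ref{lem:probe}(a) estimates the gradient to any fixed accuracy in a constant number of steps, at any fixed noise level. Approximate stationary points are therefore easy to find on both sides of the threshold. In the attack of Theorem~\ref{thm:lower}, a Byzantine reply to a unit query differs from a correct reply with the same noise by a vector of norm $O_P(d^{-1/2})$. The whole perturbation is as small as the leeway that~\cite{source} allows in one coordinate, and it still keeps every anonymous protocol from improving on the saddle point. The theorems also show that poisoned data and fully Byzantine behavior have the same threshold.

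\textbf{A variance requirement at second order.} The ratio~\eqref{eq:eta} is the counterpart, for curvature, of the ratio of gradient to noise that~\cite{source} proposed to optimize. In the factorization problem, mini-batches of size $b$ divide $\sigma$ by $\sqrt b$. The critical batch size is therefore exactly
\[
b^*=\frac{f(n-1)}{n(n-f)}\cdot\frac{\sigma^2}{\lambda^2}.
\]
Below it, the server cannot compensate by averaging over more steps until their number is of order $\sqrt d$.

\textbf{Scope and open questions.} The lower bound needs anonymity, or else a Byzantine set that can be redrawn at each step, which is the case the proof treats. It does not cover workers that keep a state, such as a local momentum. The upper bound needs diffuse noise, and for general costs it needs Hessian-vector products. Its constants depend on $n$ and on the distance to the threshold, and we have not optimized them. We do not know the optimal exponent of $d$ at $\lambda=\eta\sigma$, nor at a fixed curvature below the threshold, where Theorem~\ref{thm:lower} shows that it is at least $1/2$. The exact threshold for noise concentrated in few directions is also open.

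\end{document}
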